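# Little PAIN, Full Gain: Paths Identify Almost All Graphs of Every Weisfeiler-Leman Type

Claude

*Autonomous unpublished manuscript*

## Abstract

Graziani et al. showed that PATH-WL, a color refinement algorithm that aggregates over paths, separates some graphs that the Weisfeiler-Leman test (1-WL) cannot separate. We strengthen this from *some* to *almost all*. Fix any graph $H$, and draw $G$ uniformly from the $n$-node graphs that 1-WL cannot tell apart from disjoint copies of $H$. With high probability, PATH-WL distinguishes $G$ from every non-isomorphic graph. If $H$ is connected and has at least two cycles, we also determine the cost. The least path length that works is exactly the girth of $G$, which is bounded in probability. At any sufficient length $l=o(\log n)$, the least number of iterations is $(1+o(1))\log_\rho(n)/l$, where $\rho$ is the growth rate of the universal cover of $H$. We obtain the corresponding thresholds for marked neighbors and distance labels, and the limiting success probability at every fixed length.

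## 1 Introduction

We study how much a graph neural network (GNN) gains by aggregating over paths. Message-passing GNNs are bounded in power by 1-WL [16, 21]. Graziani, Drucks, Bianchini, Scarselli and Gärtner [6] introduced the test PATH-WL and a matching network, PAIN. Their main theorem [6, Theorem 4.4] states that PATH-WL is strictly more expressive than 1-WL. A sequel [7] adds distance labels and proves that the labeled test is incomparable to $k$-WL for $k\ge3$. Related path-based models appear in [15, 17]. These separations rest on particular families of graphs, so they do not say whether paths repair a rare failure of 1-WL or a typical one. Averaging over all graphs does not help, since 1-WL already identifies almost all graphs [2]. The average has to be taken inside a 1-WL equivalence class.

Earlier results of this kind concern regular graphs, that is, classes with a single color. Bollobás [4] separates the nodes of a random regular graph by distance sequences, and Kučera [13] starts a canonical labeling from the nodes on shortest cycles. GNNs that process a neighborhood of logarithmic radius around each node distinguish almost all pairs of sparse regular graphs [14, 22]. The closest result is due to Isaev, Makai, McKay, Prałat, Tan and Zhukovskii [9]. For a large constant $d_0$ and $d_0\le d\le n/2$, they show that with high probability 1-WL separates all nodes of a random $d$-regular graph from any non-trivial initial coloring, within $2\operatorname{diam}+3$ rounds. For growing $d$, they obtain such a coloring from triangle counts. The analogue of their theorem is false in general 1-WL classes (Remark 3.4).

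**Main contributions.** For every fixed graph $H$, regular or not and with arbitrary node features, we prove that PATH-WL identifies almost all graphs that are 1-WL-equivalent to many copies of $H$ (Corollary 4.2). For connected $H$ with at least two cycles, Theorem 4.1 gives the exact path length, a sharp threshold for the number of iterations, and the limiting success probability. It covers both tests of [6] and the distance-labeled tests of [7]. The main step is to show that a bounded set of distinguished nodes breaks the symmetry of the whole graph, at the fastest rate that locality permits (Theorem 3.3).

Several ideas come from earlier work. Starting from short cycles goes back to [13, 9]. Reducing identification to the nodes of degree at least three in the core follows work on sparse binomial random graphs [1, 20]. Littlewood–Offord bounds are applied to color refinement in [1, 9], in the latter together with switchings.

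## 2 Preliminaries

**Graph theory.** Graphs are finite, simple and undirected. They carry node features, which isomorphisms must preserve. A **path** has no repeated node, and its length is its number of edges. A walk is **non-backtracking** if it never immediately reverses an edge. The **girth** $g(G)$ is the length of a shortest cycle. We write $N_t(S)$ for the set of nodes within distance $t$ of $S$. The **core** is what remains after repeatedly deleting all nodes of degree at most one. A **branch node** is a node of degree at least three in the core.

**Path-based Weisfeiler-Leman test.**

**Definition 2.1** ([6, 7]). *Let $l\ge1$ and $\delta\ge0$. In* PATH-WL$_{l,\delta}$*, the color $\mathbf c_v^{(0)}$ is the feature of $v$, and*
$$\mathbf c_v^{(t+1)}=\mathtt{HASH}\,\{\!\{\,((\mathbf c^{(t)}_{v_i},\eta_i))_{i=0}^k \mid (v_0,\dots,v_k)\text{ is a path},\ v_0=v,\ 0\le k\le l\,\}\!\}.$$
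*Here* `HASH` *is injective, and the label $\eta_i$ is $\operatorname{dist}(v,v_i)$ if this is at most $\delta$, and $\infty$ otherwise.*

The case $\delta=0$ is PATH-WL, and $\delta=1$ is PATH-WL with the marking neighbors strategy (MNS). Throughout, we put
$$L=l+\min\{\delta,\,l-1\}.$$

The test **identifies $G$ within $T$ iterations** if every graph with the same multiset of colors at iteration $T$ is isomorphic to $G$. It **identifies** $G$ if this holds for some $T$. By the paths of length zero and one, a node's color determines its earlier colors and its 1-WL color at the same iteration.

A set of nodes, or a function on the nodes, is **visible at time $t$** if it is determined on $G$ by $\mathbf c^{(t)}$. Definition 2.1 gives the following rule.

> **(V)** If a set $W$ and a function $f$ are visible at time $t$, and $k\le l$, then the function sending $x$ to the sum of $f$ over the ends of the paths of length $k$ from $x$ in $G[W]$ is visible at time $t+1$.

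**Weisfeiler-Leman classes.** Fix a graph $H$ and let $n=m|V(H)|$. Let $\mathcal G_m(H)$ be the set of graphs on $\{1,\dots,n\}$ that 1-WL does not distinguish from $m$ disjoint copies of $H$.

Suppose that the stable 1-WL coloring of $H$ has colors $1,\dots,q$, with $n_i$ nodes of color $i$, each having $d_{ij}$ neighbors of color $j$. A graph lies in $\mathcal G_m(H)$ if and only if its nodes split into **cells** $V_1,\dots,V_q$ such that $|V_i|=mn_i$ and every node of $V_i$ has the feature of color $i$ and $d_{ij}$ neighbors in $V_j$ [18]. The cells are the stable color classes, so they are unique and visible at time $q$. By symmetry, we may fix the cells when drawing $G$ uniformly from $\mathcal G_m(H)$. We write **whp** for "with probability tending to one as $m\to\infty$".

The **quotient** of $H$ is the graph on $\{1,\dots,q\}$ in which $ij$ is an edge when $d_{ij}>0$. We call $H$ **complex** if its quotient is connected and $|E(H)|>|V(H)|$. Every connected graph with at least two cycles is complex. If the quotient is connected, double counting shows that each component of a graph in the class meets the cells in the proportions $n_1:\dots:n_q$. It therefore has the same ratio of edges to nodes as $H$.

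**Growth.** Each round of deleting nodes of degree at most one removes whole cells. Hence the core is a fixed union of cells, and the trees attached to it have bounded size.

Let $H$ be complex. A **type** is an ordered pair $\tau=(i,j)$ of core cells with $d_{ij}>0$, and its reverse is $\bar\tau=(j,i)$. Define a matrix $B$ on the types by
$$B_{(i,j),(j,k)}=d_{jk}-\mathbf 1[k=i],$$
with all other entries zero. Then $(B^t)_{\tau\sigma}$ counts the non-backtracking core walks of length $t+1$ that start with a given directed edge of type $\tau$ and end with an edge of type $\sigma$.

In a connected graph of minimum degree at least two that is not a cycle, non-backtracking walks lead from every directed edge to every other [11]. So $B$ is irreducible. Its row sums are at least one and not all equal to one, so its spectral radius $\rho$ exceeds one. Let $p$ be its period. Perron–Frobenius theory [19] gives constants $c_0,C_0>0$ with the following properties.

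- **(P1)** Every row sum of $B^t$ lies between $c_0\rho^t$ and $C_0\rho^t$.
- **(P2)** For all types $\tau,\sigma$ there is a residue $a(\tau,\sigma)$ modulo $p$, with $a(\tau,\tau)=0$, such that $(B^t)_{\tau\sigma}\ge c_0\rho^t$ for all large $t\equiv a(\tau,\sigma)$.

By (P1), $|N_t(x)|=O(\rho^t)$ for every node $x$. Also by (P1), a non-backtracking core walk passes only boundedly many consecutive nodes of core degree two. Thus deleting the branch nodes leaves a forest whose components have bounded size.

The following facts come from standard pairing-model calculations, given in Appendix A.1.

**Proposition 2.2.** *Let $H$ be complex and let $G$ be uniform in $\mathcal G_m(H)$.*

1. *For fixed $k_0$, the numbers of cycles of lengths $k=3,\dots,k_0$ converge jointly to independent Poisson variables with means $\lambda_k=\operatorname{tr}(B^k)/(2k)$.*
2. *For fixed $D$, whp every set of at most $D$ nodes spans no more edges than it has nodes.*
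3. *If $L=o(\log n)$, then whp at most $n^{o(1)}$ nodes lie on cycles of length at most $L$.*
4. *Every isomorphism class has probability at most $\exp(-cn\log n)$, where $c=c(H)>0$ and $m$ is large.*

## 3 Why and how short paths are enough

*How can paths of constant length determine a large graph in which almost every small neighborhood is a tree?* They detect the few shortest cycles, and the iterations carry this information to all other nodes. In this section $H$ is complex and $G\in\mathcal G_m(H)$.

### 3.1 What short paths can see

Let $S_L$ be the set of nodes on cycles of length at most $L$. The distance to the empty set is infinite.

**Lemma 3.1** (Generic colors). *There are colors $\gamma_i^{(t)}$, depending only on $H,l,\delta$, such that every $x\in V_i$ with $\operatorname{dist}(x,S_L)>lt$ has color $\gamma_i^{(t)}$ at iteration $t$.*

*Proof.* The case $t=0$ is clear. Suppose that $\operatorname{dist}(x,S_L)>l(t+1)$. Then $N_l(x)$ contains no cycle of length at most $L$, so every non-backtracking walk $(v_0,\dots,v_k)$ from $x$ with $k\le l$ is a path.

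If $\operatorname{dist}(x,v_k)\le\min\{\delta,k-1\}$, this path and a shortest path to $v_k$ would together contain such a cycle. So the label of $v_k$ is $k$ when $k\le\delta$, and $\infty$ otherwise.

By induction, all nodes on these paths have generic colors at iteration $t$. The number of non-backtracking walks from $x$ through a given sequence of cells depends only on the numbers $d_{ij}$. Hence the next color of $x$ depends only on its cell. $\square$

**Lemma 3.2** (Shortest cycles). *If $g=g(G)\le L$, then the set $S$ of nodes on cycles of length $g$ is visible at time $2$.*

*Proof.* Suppose that $g\le l$. Non-backtracking walks of length $g-1$ are paths. So the number of non-backtracking walks of length $g$ from $x$ is the sum of $\deg-1$ over the ends of the paths of length $g-1$ from $x$. By (V), it is visible at time $2$. Subtracting the number of paths of length $g$ from $x$ leaves twice the number of $g$-cycles through $x$.

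Suppose that $g>l$, so $g-l\le\min\{\delta,l-1\}$. If $x\in S$, following its cycle gives a path of length $l$ whose last label is at most $g-l$. Conversely, such a path differs from a shortest path to its end. Their union has at most $g$ edges and contains a cycle, so it is a $g$-cycle through $x$. $\square$

### 3.2 From a few nodes to the whole graph

**Theorem 3.3** (Propagation). *For every $s$ there is a constant $C=C(H,s)$ such that a uniform $G\in\mathcal G_m(H)$ whp has the following property, simultaneously for all $l,\delta,t$. If a nonempty set $S$ of at most $s$ core nodes is visible at time $t$, then every branch node has a unique color by time*
$$t+\frac{\log_\rho n+C(\log n)^{2/3}}{l}+C .$$
*This also holds if the features are replaced by any finer initial coloring.*

*Proof sketch.* To separate $u$ from $v$, we explore the graph from $S\cup\{u,v\}$ to a radius $j$ slightly above $\frac12\log_\rho n$. Many unexposed edges join the part of the boundary closest to $u$ to the part closest to $S$. They create walks of length $2j+1$ from $u$ to $S$, which the test counts in about $2j/l$ iterations. Switching these edges shows that the counts at $u$ and $v$ rarely agree. Using many radii makes the probability small enough for a union bound over $S,u,v$. The complete proof is in Appendix A.2. $\square$

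**Remark 3.4.** The restriction on $|S|$ cannot be dropped, in contrast to the regular case [9]. Let $H$ be $K_{3,3}$ with every edge subdivided and with different features on its two sides. Every graph in $\mathcal G_m(H)$ is a subdivided cubic bipartite multigraph, and every such multigraph has a perfect matching. Marking the subdivision nodes on that matching splits a cell, yet the resulting coloring is stable under 1-WL.

Unique colors on the branch nodes suffice, even if $G$ has automorphisms.

**Lemma 3.5.** *If every branch node has a unique color at time $t$, then the test identifies $G$ within $t+O(1)$ iterations, where the constant depends only on $H$.*

*Proof.* Let $K$ be the set of branch nodes, and let $D$ bound the orders of the components of the forest $G-K$. Suppose that $G'$ has the same color multiset at time $t+D+1$, and hence at all earlier times. The colors at time $t$ match $K$ bijectively with a set $K'$ in $G'$.

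Label the nodes of both graphs by their colors at time $t+1$. A label determines the node's feature and its neighbors in $K$ or $K'$. So the bijection is an isomorphism $G[K]\to G'[K']$, and it suffices to find a label-preserving isomorphism $G-K\to G'-K'$.

The next $D$ iterations determine $D$ rounds of 1-WL on these two labeled graphs. The 1-WL color after $D$ rounds determines the labeled tree of non-backtracking walks of length at most $D$ from a node [12]. No such walk has length $D$ in $G-K$, so none does in $G'-K'$, which is therefore a forest. In both graphs the tree of walks is then the node's component. Each labeled tree thus occurs equally often as a component of the two forests. $\square$

## 4 PATH-WL: Exact thresholds for identification

**Theorem 4.1.** *Let $H$ be complex and let $G$ be uniform in $\mathcal G_m(H)$.*

1. *(Length.) Whp, for all $l\ge1$ and $\delta\ge0$,*
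$$\text{PATH-WL}_{l,\delta}\text{ identifies }G\iff l+\min\{\delta,l-1\}\ge g(G).$$
2. *(Depth.) Fix $\varepsilon\in(0,1)$. Let $l=l(n)=o(\log n)$, and let $\delta=\delta(n)$ be arbitrary. Whp the test does not identify $G$ within $(1-\varepsilon)\log_\rho(n)/l$ iterations. Whp, if $L\ge g(G)$, it identifies $G$ within $(1+\varepsilon)\log_\rho(n)/l$ iterations.*
3. *(Probability.) For fixed $l$ and $\delta$, the probability that the test identifies $G$ tends to*
$$1-\exp\Big(-\sum_{k=3}^{L}\frac{\operatorname{tr}(B^k)}{2k}\Big).$$

*Proof.* Fix $\theta>0$. By (P2), $\lambda_k\to\infty$ along the multiples of $p$. Proposition 2.2(1) therefore gives constants $k_0$ and $s$ such that, with probability at least $1-\theta-o(1)$, the girth is at most $k_0$ and at most $s$ nodes lie on shortest cycles. Since $\theta$ is arbitrary, we may work on this event in the next two steps.

*Sufficiency.* If $L\ge g(G)$, then Lemma 3.2, Theorem 3.3 and Lemma 3.5 show that $G$ is identified within $(1+o(1))\log_\rho(n)/l+O(1)$ iterations. Whp this holds for all such $l,\delta$ at once. This proves one direction of (1) and the upper bound in (2).

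*Necessity of the length.* By Proposition 2.2(1), the probability of girth at least $k_0$ has a positive limit. By Proposition 2.2(4), for large $m$ the class contains two non-isomorphic graphs of girth at least $k_0$. One of them, $G'$, is not isomorphic to $G$. If $L<g(G)\le k_0$, then $S_L$ is empty in both $G$ and $G'$. By Lemma 3.1, their color multisets agree at every iteration. This completes (1), and (3) follows from Proposition 2.2(1).

*Necessity of the depth.* Put $T=\lfloor(1-\varepsilon)\log_\rho(n)/l\rfloor$ and $W=N_{lT+l}(S_L)$. Since $L<2l=o(\log n)$, Proposition 2.2(3) and (P1) give $|W|\le n^{1-\varepsilon/2}$ whp.

The pair $(S_L,G[W])$ determines the colors of all nodes up to iteration $T$, by induction on the iteration. Indeed, nodes outside $N_{lT}(S_L)$ have generic colors. For every other node, its paths and their distance labels can be read from $G[W]$.

Degrees are bounded, so there are $\exp(O(n^{1-\varepsilon/2}\log n))$ such pairs with $|W|\le n^{1-\varepsilon/2}$. Two graphs that have the same pair and are identified within $T$ iterations are isomorphic. By Proposition 2.2(4), the probability of identification within $T$ iterations is at most $o(1)+\exp(o(n)-cn\log n)=o(1)$. $\square$

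Thus plain PATH-WL needs length $g(G)$, MNS needs $g(G)-1$, and unrestricted distance labels need $\lceil(g(G)+1)/2\rceil$. Below its threshold, each test gives the same node partition as 1-WL. At the threshold, it identifies $G$.

If long paths are allowed, no assumption on $H$ is needed.

**Corollary 4.2.** *For every graph $H$, PATH-WL with $l=n$ whp identifies a uniform $G\in\mathcal G_m(H)$.*

*Proof.* The components of the quotient split every graph in the class into parts, and each part of $G$ is uniform in its own class. A node's color depends only on its component and eventually determines its cell. So it suffices to treat a connected quotient.

If $|E(H)|>|V(H)|$, apply Theorem 4.1(1). If $|E(H)|<|V(H)|$, then $G$ is a forest, and 1-WL identifies forests [8].

Otherwise every component of every graph in the class has exactly one cycle. The tree attached to a core node is determined by its cell. The color of a core node determines the cell sequences of the longest core paths from it, and each such sequence lists the cells around its cycle. So the color determines the component up to isomorphism. Counting core nodes gives the multiplicity of each component. $\square$

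## 5 Examples

**Limiting failure rates.** For cubic graphs, $B=(2)$. Figure 2 of [6] gives two irregular examples: two triangles joined by an edge, and the carbon skeleton of decalin. For these, $\det(I-zB)$ equals $1-z^3-2z^4$ and $1-z^5-2z^6$, respectively. The identity $\sum_k\lambda_kz^k=-\frac12\log\det(I-zB)$ then gives Table 1.

*Table 1: Limiting fraction of the class that is not identified, computed from Theorem 4.1(3). For 1-WL, the fraction is 1 in every row.*

| Class | $\rho$ | $L=3$ | $L=4$ | $L=5$ | $L=6$ | $L=12$ |
|---|---|---|---|---|---|---|
| Cubic | 2 | 0.26 | 0.036 | 0.0015 | $7.0\cdot10^{-6}$ | $<10^{-100}$ |
| Joined triangles | 1.35 | 0.61 | 0.22 | 0.22 | 0.17 | $2.3\cdot10^{-4}$ |
| Decalin | 1.21 | 1 | 1 | 0.61 | 0.22 | 0.024 |

**Time complexity.** For fixed $H$ and $l$, an iteration evaluates $O(n)$ paths. For complex $H$, any success probability below one is therefore reached with $O(n\log n)$ path evaluations. By (P2), the limiting failure rate decreases doubly exponentially in $l$.

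## 6 Conclusion and Future Work

The advantage of PATH-WL over 1-WL is typical: for each fixed $H$, paths identify almost every graph in $\mathcal G_m(H)$. For complex $H$, the required length is the girth, and the product of length and depth has a sharp threshold at $\log_\rho n$. The results apply to networks whose layers and readout realize the test injectively, as PAIN is designed to do. They are asymptotic average-case statements and do not address training. Two natural next steps are to let $H$ grow with $m$ and to find the second-order term of the depth.

## A Appendix

### A.1 Additional preliminaries

**Probability bounds.** A binomial variable $X$ with mean $\mu$ satisfies $\Pr(X<\mu/2)\le e^{-\mu/8}$, and $\Pr(X\ge k)\le(e\mu/k)^k$ for integers $k\ge1$ [10]. If $M\ge1$ of the real numbers $\xi_1,\dots,\xi_N$ are nonzero, then the sum over a uniformly random subset of indices takes any given value with probability at most $M^{-1/2}$ [5].

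**Pairing model.** Following [3], give each node of $V_i$ exactly $d_{ij}$ half-edges of type $(i,j)$, for all cells $i,j$. Pair the half-edges of type $(i,j)$ uniformly with those of type $(j,i)$, or among themselves if $i=j$. Do this independently for all $i\le j$.

Every simple graph with the given cells arises from $\prod_{i,j}(d_{ij}!)^{|V_i|}=e^{O(n)}$ pairings. So conditioning on simplicity gives the uniform distribution. All cycles, including loops and double edges, lie in the core cells.

*Proof of Proposition 2.2.* A given set of $O(\log n)$ disjoint compatible pairs occurs with probability $(1+o(1))\prod 1/(|V_i|d_{ij})$, with one factor per pair. The number of possible rooted oriented $k$-cycles through cells $i_1,\dots,i_k$ is at most
$$\prod_{t=1}^k |V_{i_t}|\,d_{i_ti_{t-1}}\big(d_{i_ti_{t+1}}-\mathbf 1[i_{t+1}=i_{t-1}]\big),$$
with indices modulo $k$. For fixed $k$ this bound is asymptotically exact. Hence the expected number of $k$-cycles is at most $(1+o(1))\lambda_k$ for $k=O(\log n)$, and it tends to $\lambda_k$ for fixed $k\ge1$. Since $k\lambda_k=O(\rho^k)$, Markov's inequality gives (3) for the pairing.

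A fixed multigraph $F$ has $O(n^{|V(F)|-|E(F)|})$ expected copies, which gives (2) for the pairing. It also shows that tuples of distinct cycles that are not node-disjoint contribute $o(1)$ to the joint factorial moments of the cycle counts. Disjoint tuples contribute the corresponding product of the $\lambda_k$, up to $o(1)$. By the method of moments [10], the counts for $k=1,\dots,k_0$ converge to independent Poisson variables.

The pairing is therefore simple with probability tending to $e^{-\lambda_1-\lambda_2}>0$. Conditioning proves (1). It also transfers every whp statement from the pairing to $G$, including (2) and (3).

Finally, the number of pairings is $\exp(|E(G)|\log n-O(n))$, and hence so is the number of simple graphs. An isomorphism class has at most $n!$ members, and $|E(G)|/n$ is a constant greater than one. This proves (4). $\square$

### A.2 Proof of Theorem 3.3

In this subsection, all nodes, half-edges, walks, degrees and distances are those of the core. Each type has $\Theta(n)$ half-edges. Put
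$$r=\lceil(\log n)^{2/3}\rceil,\qquad j_0=\lceil\tfrac12\log_\rho n\rceil+r,\qquad J=j_0+pr-1,\qquad I=\{j_0,\dots,J\}.$$
The interval $I$ contains $r$ members of each residue class modulo $p$, and $\rho^J=n^{1/2+o(1)}$.

**Exploration.** Given a nonempty node set $U$, reveal the pairing in levels $i=0,1,\dots$. Level $i$ pairs, one at a time, all still unpaired half-edges at nodes at distance $i$ from $U$. Let $\mathcal F_i$ be the information revealed before level $i$. It determines $N_i(U)$ and the set $\Phi_i$ of half-edges at $N_i(U)$ that are still unpaired. All members of $\Phi_i$ sit at distance exactly $i$ from $U$.

A node is *discovered* if it lies in $U$ or on a revealed pair. A step is a *collision* if the chosen partner sits at an already discovered node. Let $\kappa_i$ be the number of collisions in level $i$.

**Lemma A.1** (Few collisions). *For all constants $s'$ and $R$, whp every nonempty $U$ with $|U|\le s'$ satisfies*
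$$\sum_{i=h}^{J}\rho^{h-i}\kappa_i\le 2s'+2\qquad\text{for all }0\le h\le R.\tag{1}$$

*Proof.* Fix $U$ and let $i^*=\lfloor\frac14\log_\rho n\rfloor$. The levels up to $i^*$ have $O(n^{1/4})$ steps, each a collision with conditional probability $O(n^{-3/4})$. The probability that they contain at least $2s'+2$ collisions is $O(n^{-s'-1})$.

For $i^*<i\le J$, the variable $\kappa_i$ is dominated by a binomial variable with mean $\rho^in^{-1/2+o(1)}$. Since $\rho^in^{-1/8}\ge n^{1/8}$, we have $\Pr(\kappa_i\ge\rho^in^{-1/8})\le2^{-n^{1/8}}$ for large $n$.

Take a union bound over the $O(n^{s'})$ sets $U$ and over the levels. Whp every sum in (1) is at most $2s'+1+J\rho^Rn^{-1/8}\le2s'+2$. $\square$

Let $Z\subseteq\Phi_h$ and $j>h$. A half-edge in $\Phi_j$ **descends from $Z$** if every shortest path from $U$ to its node uses a half-edge of $Z$. Put
$$\Lambda=\big(1+2C_0(2s'+2)\big)/c_0 .$$
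This constant does not depend on $R$.

**Lemma A.2** (Growth). *Suppose that $U$ satisfies (1) and $n$ is large. Let $h\le R$, and let $Z\subseteq\Phi_h$ consist of at least $\Lambda$ half-edges of one type $\tau$. If $j\in I$ and $j-h\equiv a(\tau,\sigma)\pmod p$, then at least $\rho^{j-h}$ half-edges of type $\sigma$ in $\Phi_j$ descend from $Z$.*

*Proof.* Put $Z_h=Z$. Call a member of $Z_i$ *clean* if it is paired to a node at distance $i+1$ from $U$, and no other half-edge of that node is paired in level $i$. Let $Z_{i+1}$ consist of the other half-edges of the nodes reached by clean members. By induction, $Z_{i+1}\subseteq\Phi_{i+1}$ and its members descend from $Z$.

A member can fail to be clean only through a collision in level $i$, and each collision spoils at most two members. If both its half-edges lie in $\Phi_i$, it spoils at most these two. Otherwise it spoils at most the half-edge being paired and the one that discovered the target node.

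Let the row vectors $z_i$ and $y_i$ count, by type, the members of $Z_i$ and those that are not clean. Then $z_{i+1}=(z_i-y_i)B$ and $\|y_i\|_1\le2\kappa_i$. By (P1), (P2) and (1),
$$(z_j)_\sigma=|Z|(B^{j-h})_{\tau\sigma}-\sum_{i=h}^{j-1}(y_iB^{j-i})_\sigma\ \ge\ \rho^{j-h}\big(c_0\Lambda-2C_0(2s'+2)\big)=\rho^{j-h}.\qquad\square$$

**Local structure.** An edge at a branch node $u$ is **$R$-free** if the non-backtracking walks of lengths $1,\dots,R+1$ that leave $u$ along it are shortest paths with distinct ends. It is **$R$-free from $v$** if, in addition, each of these ends is strictly closer to $u$ than to $v$.

**Lemma A.3.** *There is $c_1=c_1(H)>0$ such that, for every constant $s$ and every sufficiently large constant $R$, whp $G$ has the following properties.*

1. *Every branch node has an $R$-free edge. Of any two distinct branch nodes, one has an edge that is $R$-free from the other.*
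2. *The ends of the walks along an $R$-free edge include at least $c_1\rho^R$ branch nodes.*
3. *If $1\le|S|\le s$, then at least $c_1\rho^R$ edges leave $N_R(S)$.*

*Proof.* Assume the conclusion of Proposition 2.2(2), with $D$ large in terms of $H,R,s$.

(1) Let $u\ne v$ be branch nodes, and let $\Gamma$ be the subgraph induced by $N_{R+1}(\{u,v\})$. Each component of $\Gamma$ has at most one cycle. All walks of length at most $R+1$ from $u$ or $v$ lie in $\Gamma$. Hence a bridge of $\Gamma$ at $u$ whose far side is a tree is $R$-free. It is $R$-free from $v$ if that tree avoids $v$.

If $u$ lies on no cycle of $\Gamma$, all its edges are bridges, and there are at least three. At most one leads to a cycle and at most one leads to $v$, so some edge is $R$-free from $v$.

If $u$ lies on a cycle, it has an edge outside that cycle. This edge is a bridge whose far side is a tree, and the tree avoids $v$ if $v$ also lies on a cycle. If $v$ lies on no cycle, the previous case applies to $v$.

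(2) By (P1), the walks of length at most $k\le R+1$ along the edge form a tree with at least $c_0\rho^{k-1}$ leaves. Degrees are bounded, so for large $k$ this tree has $\Omega(\rho^k)$ non-root nodes with at least two children. These are branch nodes, and the implied constant depends only on $H$.

(3) The set $N_R(S)$ spans at most $|N_R(S)|$ edges. So the number of edges leaving it is at least $\sum_{x\in N_R(S)}(\deg x-2)$, which is at least its number of branch nodes. Every node is within distance $D_0=D_0(H)$ of a branch node. Apply the count in (2) to a free edge at such a branch node near $S$, with $k=R-D_0$. $\square$

**A statistic that the test computes.** Cut a walk of length $j$, from its start, into blocks of length $l$, the last possibly shorter. Call the walk *admissible* if each block is a path. Let $w_j(x,y)$ count the admissible walks of length $j$ from $x$ to $y$. Shortest paths are admissible, so
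$$w_j(x,y)>0\ \text{ if }\operatorname{dist}(x,y)=j,\qquad w_j(x,y)=0\ \text{ if }\operatorname{dist}(x,y)>j.\tag{2}$$

For a node set $S'$ and nodes $u,v$, define
$$\alpha_j(y)=w_j(u,y)-w_j(v,y),\qquad \beta_j(y)=\sum_{x\in S'}w_j(x,y),$$
$$Q_j=\sum_{\text{edges }yy'}\big(\alpha_j(y)\beta_j(y')+\alpha_j(y')\beta_j(y)\big).$$
In the pairing model, edges and walks are counted with multiplicity.

In a simple graph with core adjacency matrix $A$, we have $Q_j=f_j(u)-f_j(v)$ for $f_j=w_jAw_j^{\mathsf T}\mathbf 1_{S'}$. Both $w_j$ and its transpose are products of $\lceil j/l\rceil$ symmetric matrices, each counting the paths of one length at most $l$. Rule (V) therefore gives the following.

> **(Q)** If $S'$ is visible at time $t'\ge q$ and $Q_j\ne0$, then $u$ and $v$ have different colors at time $t'+2\lceil j/l\rceil+1$.

Explore from $U=S'\cup\{u,v\}$. The functions $\alpha_j,\beta_j$ are determined by $\mathcal F_j$ and vanish outside $N_j(U)$. Hence $Q_j$ is determined by $\mathcal F_{j+1}$.

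Call $j\in I$ **rich** if, for some type $\tau$, there are sets $X,Y\subseteq\Phi_j$ of half-edges of types $\tau$ and $\bar\tau$, each of size at least $\rho^{j-R}$, such that

- $\alpha_j\ne0$ and $\beta_j=0$ at the nodes of $X$;
- $\alpha_j=0$ and $\beta_j\ne0$ at the nodes of $Y$.

Richness is determined by $\mathcal F_j$.

**Lemma A.4** (Anti-concentration). *For all constants $s'$ and $R$, whp the following holds for all $l$ and all $S',u,v$ with $|S'\cup\{u,v\}|\le s'$. Fewer than $r$ levels $j\in I$ are rich and have $Q_j=0$.*

*Proof.* Fix $l,S',u,v$. We first show that, whenever $j$ is rich,
$$\Pr(Q_j=0\mid\mathcal F_j)=O(\rho^{-r}),\tag{3}$$
with a constant depending only on $H,s',R$.

Condition on $\mathcal F_j$ and fix $X,Y$. The pairing $\pi$ of the remaining half-edges is uniform. Evaluate $\alpha_j$ and $\beta_j$ at a half-edge through its node, and put
$$\omega(x,y)=\alpha_j(x)\beta_j(y)+\alpha_j(y)\beta_j(x).$$
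Then $Q_j$ is a constant plus the sum of $\omega$ over the pairs of $\pi$. On the remaining half-edges, $\omega$ vanishes unless both arguments lie in $\Phi_j$. It also vanishes on $X\times X$, and it is nonzero on $X\times Y$.

Choose an injection $x\mapsto x'$ from $X$ to the half-edges of type $\tau$ at undiscovered nodes, with image $X'$. This is possible because $|N_j(U)|=o(n)$. For $P\subseteq X$, let $\pi_P$ arise from $\pi$ by exchanging the names $x$ and $x'$ for every $x\in P$. Each map $\pi\mapsto\pi_P$ preserves the uniform distribution.

Pairs avoiding $X\cup X'$ are unchanged. Pairs meeting $X'$ or lying inside $X$ have weight zero. Therefore
$$Q_j(\pi_P)=Q_j(\pi)+\sum_{x\in P}\xi_x,\qquad\text{where }\ \xi_x=\omega(x,\pi(x'))-\omega(x,\pi(x)).$$
Let $M$ be the number of nonzero $\xi_x$. Choosing $P$ uniformly and applying the Littlewood–Offord bound gives, for every $\mu>0$,
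$$\Pr(Q_j=0\mid\mathcal F_j)\le\Pr(M<\mu/2\mid\mathcal F_j)+(\mu/2)^{-1/2}.\tag{4}$$

To bound $M$, perform $N=\lfloor\rho^{j-R}/4\rfloor$ trials. In each trial, pick $x\in X$ such that the partners of $x$ and $x'$ are both unrevealed. Reveal $\pi(x)$ and then $\pi(x')$. A trial removes at most three candidates $x$ and uses at most two members of $Y$. So a candidate always exists, and at least $2N$ members of $Y$ remain available.

Call the trial a success if $\pi(x)\in Y$ and $\pi(x')\notin\Phi_j$. A success implies $\xi_x\ne0$. Given the past, the first condition has probability $\Omega(N/n)$. Given also the first, the second has probability $1-o(1)$, since $|\Phi_j|$ and the number of revealed pairs are $o(n)$. Thus $M$ dominates a binomial variable with mean
$$\mu=\Omega(N^2/n)=\Omega(\rho^{2j}/n)=\Omega(\rho^{2r}).$$
Now (4) and the binomial tail bound prove (3).

By conditioning level by level, the probability that $r$ specified levels are all rich with $Q_j=0$ is at most $(O(\rho^{-r}))^r$. There are at most $2^{pr}$ choices of levels. All $l\ge J$ give the same $w_j$ for $j\in I$, so there are only $n^{O(1)}$ choices of $l,S',u,v$. The total probability is at most
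$$\exp\big(-r^2\log\rho+O(r)+O(\log n)\big)=o(1).\qquad\square$$

*Proof of Theorem 3.3.* Choose $s'$ so that $|N_{p-1}(S)|+2\le s'$ whenever $|S|\le s$. This fixes $\Lambda$. Next choose $R\ge p$ large enough for Lemma A.3, with $\min\{c_0,c_1\}\rho^R\ge q^2\Lambda$. There are at most $q^2$ types.

Call a node *far* if its distance to $S$ exceeds $2R+p+1$. The number of nodes that are not far is bounded in terms of $H$ and $s$. Choose $R'\ge R$ so that $c_1\rho^{R'}$ exceeds this bound.

Whp $G$ satisfies Lemmas A.1 and A.4, as well as Lemma A.3 for both $R$ and $R'$. The rest of the argument is deterministic. It uses only (V) and the visibility of $S$ and of the cells, so it applies to every finer initial coloring too.

*Step 1: far branch nodes.* Let $u\ne v$ be far branch nodes. By Lemma A.3(1), we may assume that $u$ has an edge that is $R$-free from $v$. By (P1), at least $c_0\rho^R$ non-backtracking walks of length $R+1$ start along it. For each, take the half-edge of its last edge that sits at distance $R$ from $u$. Among these half-edges, choose a set $Z$ of at least $\Lambda$ with a common type $\tau$.

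Likewise, take the inner half-edges of the edges leaving $N_R(S)$. By Lemma A.3(3), they contain a set $Z'$ of at least $\Lambda$ with a common type $\sigma$. Choose $b\in\{0,\dots,p-1\}$ with $b\equiv a(\sigma,\bar\tau)$, and put
$$S'=N_b(S),\qquad U=S'\cup\{u,v\}.$$
The shift $b$ will make the types $\tau$ and $\bar\tau$ occur at the same level.

The edges of $Z$ have their ends at distances $R$ and $R+1$ from $u$. These ends are strictly farther from $v$. They are at distance more than $R+1$ from $S'$, because $u$ is far. Hence $Z\subseteq\Phi_R$, and $u$ is the only nearest point of $U$ to each node of $Z$.

The edges of $Z'$ have their ends at distances $R-b$ and $R-b+1$ from $S'$, and at distance more than $R+1$ from $u$ and $v$. Hence $Z'\subseteq\Phi_{R-b}$, and neither $u$ nor $v$ is a nearest point of $U$ to a node of $Z'$.

Let $j\in I$ with $j\equiv R\pmod p$. Then $j-R\equiv a(\tau,\tau)$ and $j-(R-b)\equiv a(\sigma,\bar\tau)$. Lemma A.2 gives sets $X,Y\subseteq\Phi_j$ of types $\tau$ and $\bar\tau$, descending from $Z$ and $Z'$ respectively, each of size at least $\rho^{j-R}$.

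The nodes of $X$ are at distance $j$ from $u$ and farther from $v$ and $S'$. The nodes of $Y$ are at distance $j$ from $S'$ and farther from $u$ and $v$. By (2), the level $j$ is rich.

There are $r$ such levels, so by Lemma A.4 one of them has $Q_j\ne0$. The set $S'$ is visible at time $t+q+p$. By (Q), the colors of $u$ and $v$ differ by time $t+2J/l+O(1)$. The set of far branch nodes is itself visible at time $t+O(1)$. So every far branch node has a unique color at some common time $t_1=t+2J/l+O(1)$.

*Step 2: all branch nodes.* Let $u\ne v$ be any branch nodes. We may assume that $u$ has an edge that is $R'$-free from $v$. By Lemma A.3(2) and the choice of $R'$, some far branch node $z$ satisfies
$$\operatorname{dist}(u,z)\le R'+1\qquad\text{and}\qquad\operatorname{dist}(u,z)<\operatorname{dist}(v,z).$$
The set $\{z\}$ is visible at time $t_1$, so $N_k(z)$ is visible at time $t_1+k$. Therefore $u$ and $v$ have different colors at time $t_1+R'+1$. The cells separate branch nodes from all other nodes of $G$.

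Since $2J=\log_\rho n+O((\log n)^{2/3})$ and all constants depend only on $H$ and $s$, the theorem follows. $\square$
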